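# A LAW OF LARGE NUMBERS FOR KNOCKOUT AVERAGES OF TIME-WARPED CURVES

Claude

*Autonomous unpublished manuscript*

Dynamic time warping compares two curves at a time. To summarize a large sample, Wang and Gasser suggested a knockout scheme: pair off $2^j$ curves, replace each pair by its average on the average time scale, and repeat. We ask whether the last remaining curve stops depending on the sample and on the pairing. It does, whatever rule aligns the pairs. If the curves are i.i.d. and continuous with integrable supremum norm, and the shift functions are nondecreasing and fix the endpoints, then the knockout average converges uniformly, almost surely, to a nonrandom curve. No model for the curves is needed, nor any uniqueness, continuity or optimality of the alignment. The limit depends on the rule in general. It is zero for sign-symmetric noise and a sign-invariant rule, whereas averages built on a reference curve can have random nonzero limits. We also find the worst case, over all rules and all populations in a Hölder ball of order $\beta\le1$, of the pointwise mean discrepancy between two independent runs. Averaged over the first $J$ rounds, it is of exact order $J^{-\beta/2}$.

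*Key words and phrases.* Curves, structural average, dynamic time warping, law of large numbers, subadditivity, taut string.

## 1. Introduction

Repeated recordings of one process, such as growth spurts, evoked potentials or utterances of a word, differ in timing as well as in size. A pointwise average blurs the features that the recordings share. The structural average of Kneip and Gasser (1992) avoids this by moving corresponding points to their mean location before the values are averaged. Dynamic time warping [Sakoe and Chiba (1978)] supplies the correspondence automatically, but only for two curves at once.

Wang and Gasser [(1997), Section 2.2] list four ways to obtain a reference curve for a whole sample.

1. Draw one of the sample curves at random.
2. Select a sample curve by its total warping cost.
3. Start from the cross-sectional average and iterate.
4. Pair off $2^j$ curves, form the structural average of each pair, pair off the results, and continue until one curve is left.

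They recommend the fourth for large samples of unknown quality, and leave all four unanalyzed. We call its result the *knockout average* and ask: *does the knockout average obey a law of large numbers when no model for the curves holds?*

There are reasons to expect that it does not. An optimal warping function need not be unique or depend continuously on the curves, and pairwise averaging is not associative. For periodic curves the answer is plainly no. Take cosines of one frequency with independent uniform phases, and align each pair by a rotation of the circle. Every round again produces cosines of full amplitude with uniform phases.

In the engineering literature, a related pairwise scheme goes back to Gupta, Molfese, Tammana and Simos (1996). Petitjean, Ketterlin and Gançarski (2011) objected to the dependence of such schemes on the order of the curves, and later work turned to minimizing a total cost. For a fixed sample, convergence to necessary conditions of optimality and exact algorithms are now available [Schultz and Jain (2018), Brill et al. (2019)].

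In the statistical literature, consistency theorems rest on a structure common to all curves, so that the alignment estimates a true shift function [Kneip and Gasser (1992), Wang and Gasser (1999), Tang and Müller (2008)]. Alternatively, each curve is given a time scale of its own, and the ordinary law of large numbers applies [Liu and Müller (2004), Chakraborty and Panaretos (2021)]. The closest results for averages built from pairs are geometric. Sturm (2003) proves a law of large numbers for inductive means under nonpositive curvature. Degond, Frouvelle and Raoul (2014) show that a continuous-time midpoint model on a manifold converges if it starts near a point mass. These arguments use a contraction property of midpoints, which we do not assume.

We show that on an interval with fixed endpoints the answer is yes for *every* measurable alignment rule. The curves need only be i.i.d. and continuous, with a finite first moment of the supremum norm. Three ingredients of the proof have precedents. Convex functionals invariant under reparametrization were studied by Frosini and Landi (2009). The least energy of a function in a tube is the taut string energy [see Lifshits and Setterqvist (2015)]. The convergence of subadditive averages follows ideas in Hammersley (1974). The new step is that the value of a curve at a fixed time is, up to a small error, the difference of two taut string energies, neither of which any structural average can increase.

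Section 2 defines the scheme, and Section 3 gives the two lemmas behind the results. The law of large numbers and the worst-case rate are stated in Section 4. Section 5 works out three examples, which supply the lower bounds and show that reference curves behave differently. The remaining proofs are in the Appendix.

## 2. Structural averages

### 2.1. Averaging a group of curves

Curves are elements of $C[0,1]$, and $\|\cdot\|$ is the supremum norm. An *alignment* of $b$ curves is a $b$-tuple of nondecreasing shift functions $u_i:[0,1]\to[0,1]$ such that

$$\frac1b\sum_{i=1}^b u_i(t)=t,\qquad 0\le t\le1. \tag{1}$$

Each $u_i$ is then Lipschitz, with $u_i(0)=0$ and $u_i(1)=1$. The corresponding *structural average* of $f_1,\dots,f_b$ is

$$f_0=\frac1b\sum_{i=1}^b f_i\circ u_i. \tag{2}$$

Increasing bijections $h_1,\dots,h_b$ of $[0,1]$, with mean $\bar h$, give the alignment $u_i=h_i\circ\bar h^{-1}$. This is the construction of Wang and Gasser. A discrete warping path gives an alignment in the same way, once it is joined up linearly and rescaled to the unit square.

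Wang and Gasser choose the warping function $u$ from $f$ to $g$ by minimizing, over $u$ and $\alpha$, the cost

$$\alpha^2\!\int_0^1\!\Big(\frac{f}{\|f\|}-\frac{g\circ u}{\|g\|}\Big)^2+(1-\alpha)^2\!\int_0^1\!\Big(\frac{f'}{\|f'\|}-\frac{g'\circ u}{\|g'\|}\Big)^2+\int_0^1\phi(u'). \tag{3}$$

The penalty $\phi\ge0$ keeps the slope away from $0$ and $\infty$, and we take it to vanish near $1$. They allow free endpoints. Here $u(0)=0$ and $u(1)=1$ are required throughout, as in the boundary condition of Sakoe and Chiba.

### 2.2. The knockout scheme

We allow groups of any size in place of pairs.

CONDITIONS.

(i) *Sampling.* The records $\xi_1,\xi_2,\dots$ are i.i.d., and $f_i=f(\xi_i)\in C[0,1]$ for a measurable map $f$. For instance, $\xi_i$ may be the noisy measurements of subject $i$ and $f_i$ their kernel smooth.

(ii) *Balance.* Integers $b_1,b_2,\dots\ge2$ are fixed, and $k_j=b_1\cdots b_j$, with $k_0=1$. Put $F_{0,i}=f_i$. For $j\ge1$, the curve $F_{j,i}$ is a structural average of the $b_j$ curves $F_{j-1,r}$ with $(i-1)b_j<r\le ib_j$.

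(iii) *Rule.* Each node $(j,i)$ carries an independent uniform random variable, for use in randomization. The alignment at the node is a measurable function of its $k_j$ records and of the uniform variables at or below it. This function may depend on $j$ but not on $i$.

The rule is *pairwise* if all $b_j=2$. For each $j$ the curves $F_{j,1},F_{j,2},\dots$ are i.i.d. We write $F_j=F_{j,1}$ for the knockout average and $F_j^*=F_{j,2}$ for an independent run.

Condition (iii) covers (3), the classical quadratic cost, landmark matching and approximate numerical solutions. Any measurable convention may be used where a cost is undefined or has no unique minimizer.

The following substitution will be used twice. Replace $f$ by another measurable map $\tilde f$, but keep all alignments as they were. These are still functions of the records and the uniform variables, so the resulting curves $\tilde F_{j,i}$ again satisfy (i)–(iii). Induction in (2) gives

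$$\|F_j-\tilde F_j\|\le\frac1{k_j}\sum_{i=1}^{k_j}\|f_i-\tilde f_i\|. \tag{4}$$

## 3. Functionals that averaging cannot increase

Call a Borel functional $\Phi:C[0,1]\to[0,\infty)$ *subaveraging* if, for all curves and all alignments,

$$\Phi(f_0)\le\frac1b\sum_{i=1}^b\Phi(f_i).$$

The supremum norm is an example. The functional $f\mapsto|f(x)|$ is not, for $0<x<1$, because an alignment can carry peaks to the time $x$. Nevertheless, $f(x)$ can be recovered from two subaveraging functionals.

Let $H$ be the Hilbert space of absolutely continuous $g$ with

$$\|g\|_H^2=g(0)^2+\int_0^1 g'^2<\infty.$$

Fix $x\in[0,1]$ and $\eta>0$, and put $\kappa(t)=1+\min(t,x)$. This function represents evaluation at $x$ in $H$, and it is concave. Define

$$\begin{aligned}\Phi^+(f)&=\inf\{\|g\|_H^2:\ f\le g\le f+\eta\kappa\},\\ \Phi^-(f)&=\inf\{\|g\|_H^2:\ f-\eta\kappa\le g\le f\}.\end{aligned}$$

**LEMMA 3.1.** *The functionals $\Phi^\pm$ are finite, continuous and subaveraging, and $\Phi^\pm(f)\le\|f\|_H^2$ for $f\in H$. For every $f\in C[0,1]$,*

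$$\Big|f(x)-\frac{\Phi^+(f)-\Phi^-(f)}{2\eta}\Big|\le\eta. \tag{5}$$

The second lemma says that a subaveraging functional cannot remain random for many rounds.

**LEMMA 3.2.** *Assume* (i)–(iii). *Let $\Phi$ be subaveraging with $E\Phi(f_1)<\infty$.*

(a) *For every $s>0$,*
$$\sum_{j\ge0}P\big(|\Phi(F_j)-\Phi(F_j^*)|\ge s\big)\le\frac{32\,E\Phi(f_1)}{s}.$$

(b) *$\Phi(F_j)$ converges to a constant, almost surely and in mean.*

## 4. Asymptotics

**THEOREM 4.1.** *Assume* (i)–(iii) *and $E\|f_1\|<\infty$.*

(a) *There is a nonrandom $\mu\in C[0,1]$ such that $\|F_j-\mu\|\to0$ almost surely and in mean.*

(b) *The limit is a structural average of the population. That is, on some probability space there are a copy $f$ of $f_1$ and a random nondecreasing function $U:[0,1]\to[0,1]$ such that, for almost every $t$,*
$$EU(t)=t,\qquad \mu(t)=Ef(U(t)).$$

Aligning pure noise with a template and averaging tends to reproduce the template [Balanov, Huleihel and Bendory (2024)]. Minimizing a total cost can also give an inconsistent template under noise [Devilliers, Allassonnière, Trouvé and Pennec (2017)]. For the knockout average, symmetry rules out any spurious structure in the limit.

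**COROLLARY 4.1.** *In Theorem 4.1, suppose that $f_1$ and $-f_1$ have the same law. Suppose also that the alignment at each node depends only on the curves being merged and on that node's uniform variable, and that its conditional law is unchanged when all these curves change sign. Then $\mu=0$.*

Both (3) and the classical cost are unchanged when the two curves change sign. Any tie-breaking rule can be made sign-invariant by first multiplying both curves by a common random sign. The corollary therefore applies to these costs, however flexible the shift functions are.

We turn to the speed at which the randomness disappears. Put

$$\Delta_j(x)=|F_j(x)-F_j^*(x)|.$$

**THEOREM 4.2.** *Assume* (i)–(iii), *and let $J\ge1$.*

(a) *If $V=E\|f_1\|_H^2<\infty$, then for all $x\in[0,1]$ and $\varepsilon>0$,*
$$\sum_{j\ge0}P(\Delta_j(x)\ge\varepsilon)\le\frac{512\,V}{\varepsilon^2},\qquad \frac1J\sum_{j=0}^{J-1}E\Delta_j(x)\le46\sqrt{V/J}. \tag{6}$$

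(b) *Let $0<\beta\le1$. Suppose that, almost surely, $\|f_1\|\le1$ and $|f_1(t)-f_1(s)|\le|t-s|^\beta$ for all $s,t$. Then for all $x$,*
$$\frac1J\sum_{j=0}^{J-1}E\Delta_j(x)\le133\,J^{-\beta/2}.$$
*Conversely, for each $\beta$ and $J$ there are such a population and a pairwise rule for which*
$$E\Delta_j(x)\ge J^{-\beta/2}/576,\qquad 0\le j<J,\quad \tfrac14\le x\le\tfrac34.$$
*The shift functions of this rule are smooth and satisfy $|u'-1|\le1/(2\sqrt J)$.*

(c) *Let $f_i(t)=\pm t$, with fair signs. There is a pairwise rule, the same in every round and based on matching extrema, for which*
$$\int_0^1E\Delta_j(x)\,dx\ge\frac1{48\sqrt j},\qquad j\ge1.$$

REMARKS.

(a) If all shift functions are the identity, $F_j$ is the cross-sectional average. Theorem 4.1 then reduces to the strong law of Mourier (1953) along the sizes $k_j$. Arbitrary warping thus requires no additional moment condition.

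(b) The limit depends on the rule. Suppose that $f_i=a_i\,s\circ v_i$ with increasing bijections $v_i$, and that the rule returns the true shift functions. Then the $a_i$ and the $v_i^{-1}$ are simply averaged, and $\mu=(Ea_1)\,s\circ(Ev_1^{-1})^{-1}$. For an arbitrary rule, part (b) of Theorem 4.1 still gives $\max\mu\le E\max f_1$.

(c) Sampling with replacement from a fixed finite set of curves satisfies (i). The limit then depends only on that set and on the rule, so the dependence on the pairing vanishes.

(d) Theorem 4.1 holds for curves with values in $\mathbf R^d$ and a common alignment of the coordinates. For part (a), apply it to each coordinate, with the whole curve as the record. The proof of part (b) is unchanged.

(e) With $m=2^J$ curves, the worst-case order in Theorem 4.2(b) is $(\log m)^{-\beta/2}$. Part (c) shows that smoother data do not improve on $(\log m)^{-1/2}$. It also shows that the exponent $2$ in (6) cannot be lowered. Indeed, a bound $C\varepsilon^{-p}$ with $1<p<2$ would integrate to $O(J^{-1/p})$.

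(f) Averaging over rounds is unavoidable, and no uniform rate holds for $\|F_j-\mu\|$. Take all $f_i(t)=t^2$, and use the identity except in one round $j_0$. In that round, let a coin choose between the identity and the alignment $(t^2,\,2t-t^2)$. Neither $E\Delta_{j_0}(1/2)>0$ nor $\|F_{j_0-1}-\mu\|>0$ depends on $j_0$.

## 5. Examples

### 5.1. Reference curves

Let $f_i(t)=\pm t^2$, with fair signs, and use the cost (3). Write $A$ and $B$ for its first two integrals. Minimizing over $\alpha$ leaves $AB/(A+B)+\int\phi(u')$, where the fraction is $0$ if $A=B=0$.

Let the reference be a positive multiple of $\sigma t^2$, with $\sigma=\pm1$. For a curve of the same sign, the identity is the only warping function of zero cost. For a curve of the opposite sign,

$$A=\int(t^2+u^2)^2,\qquad B=\int(t+u)^2.$$

Both are reduced, with no penalty, by $u(t)=t-ct(1-t)$ with small $c>0$. So the identity is not optimal. Let $h$ be the warping function that the algorithm returns for this problem, which is the same for both values of $\sigma$. We need only that $h$ does better than the identity.

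If a fraction $p$ of the sample has sign $\sigma$, the structural average has the graph

$$t\mapsto\big(pt+(1-p)h(t),\ \sigma[pt^2-(1-p)h(t)^2]\big).$$

Since $p\to1/2$, it is uniformly within $o(1)$ of $\sigma q$, where

$$q\Big(\frac{t+h(t)}2\Big)=\frac{t^2-h(t)^2}2,\qquad q\not\equiv0.$$

Take the sample size odd. In proposal 1, $\sigma$ is the sign of a random curve. In proposal 2 it is the majority or the minority sign, according as the total cost is minimized or maximized. In the first step of proposal 3 it is the majority sign. In each case $\sigma$ is a fair sign, and the average converges in law to $\pm q$. The knockout average with the same cost and sign-invariant tie-breaking converges to $0$, by Corollary 4.1.

### 5.2. Matching extrema

This example proves Theorem 4.2(c). A *zigzag* is a curve with $f(0)=0$ that consists of $K$ linear pieces whose slopes are alternately $+1$ and $-1$. Label the pieces $l=-(K-1)/2,\dots,(K-1)/2$, and let $w_l$ be their lengths. The curves $\pm t$ are zigzags with $K=1$.

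Consider two zigzags $f$ and $g$ with $K\ge K'$ pieces. Extend both lists by pieces of length zero, with the slopes continuing to alternate. Let piece $l$ of $g$ face piece $l+d$ of $f$. The offsets $d$ for which facing pieces have equal slopes form a coset of $2\mathbf Z$ in $\frac12\mathbf Z$. Choose the offset of least modulus, so that $|d|\in\{0,\frac12,1\}$, and toss a coin when $|d|=1$.

Facing pieces of lengths $w$ and $w'$ are traversed linearly during a time $(w+w')/2$. This defines an alignment, and the structural average is again a zigzag. There are two cases.

- If $K-K'\ge2|d|$, the average has $K$ pieces. The labels of $f$ and $g$ are shifted by $(a,a')=(0,d)$.
- Otherwise $K=K'$ and $|d|=1$. The average has $K+1$ pieces, and $(a,a')=(-d/2,d/2)$.

The rule is sign-invariant. Hence, given its lengths, each $F_{j,i}$ has a fair sign. Changing the sign of one curve changes the coset by $1$. It follows that $d$ is symmetrically distributed given both lists of lengths. So $a$ and $a'$ have conditional mean zero, and $a^2+a'^2\le1$.

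Put $S(f)=\sum_l l^2w_l$. For the average of $f$ and $g$, this quantity equals

$$\tfrac12\sum_l(l+a)^2w_l+\tfrac12\sum_l(l+a')^2w'_l .$$

Therefore $ES(F_{j+1})\le ES(F_j)+\frac12$, and $ES(F_j)\le j/2$.

For $j\ge1$, let $W$ be the total length of the pieces of $F_j$ with $|l|\le\sqrt j$. Then $EW\ge1-ES(F_j)/j\ge1/2$, and there are at most $3\sqrt j$ such pieces. A piece of length $w$ contributes at least $w^2/4$ to $\int|F_j|$. By the Cauchy–Schwarz inequality,

$$E\int_0^1|F_j|\ge\frac{EW^2}{12\sqrt j}\ge\frac1{48\sqrt j}.$$

Finally $E\Delta_j(x)\ge E|F_j(x)|$, because $F_j^*(x)$ is centered and independent of $F_j$. This proves part (c).

Here $F_j\to0$ uniformly, while $|F_j'|=1$ almost everywhere. Theorem 4.1 therefore does not extend to derivatives.

### 5.3. Small smooth shifts

This example proves the lower bound in Theorem 4.2(b). Put $\omega=36\sqrt J$ and $a=\omega^{-\beta}/2$. Let the records be uniform phases $\theta_i$, and let $f_i(t)=a\cos(\omega t+\theta_i)$. These curves belong to the Hölder ball, since $\min(2,y)\le2y^\beta$.

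Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$, $\chi=1$ on $[\frac18,\frac78]$ and $|\chi'|\le10$. Attach a phase to every node as follows. Write the phases of its two children as $\theta-\delta$ and $\theta+\delta$ modulo $2\pi$, with $|\delta|\le\pi/2$. Give the node the phase $\theta$, and use

$$u_1(t)=t+\chi(t)\delta/\omega,\qquad u_2(t)=t-\chi(t)\delta/\omega.$$

Then $|u_i'-1|\le5\pi/\omega\le1/(2\sqrt J)$. By rotation invariance, every phase is uniform.

Fix $x\in[\frac14,\frac34]$ and $j<J$, and condition on the records. Descend from the node $(j,1)$ to a leaf, choosing a child by a fair coin at each step. Start at the time $T_0=x$, and obtain $T_{r+1}$ by applying the shift function of the chosen child to $T_r$. By (2), $F_j(x)$ is the expected value of the leaf's curve at $T_j$.

By (1), $(T_r)$ is a martingale, and its steps are at most $\pi/(2\omega)$. Kolmogorov's inequality shows that it leaves $[\frac18,\frac78]$ with probability at most $16\pi^2J/\omega^2<1/8$. As long as it stays there, the sum of $\omega T_r$ and the current phase is constant modulo $2\pi$. Hence, with $\theta$ the phase of the node $(j,1)$,

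$$|F_j(x)-a\cos(\omega x+\theta)|\le a/4.$$

The same holds for $F_j^*$, with an independent phase. Since $E|\cos\theta|=2/\pi$ and $E\cos\theta=0$,

$$E\Delta_j(x)\ge a\Big(\frac2\pi-\frac12\Big)\ge\frac a8\ge\frac{J^{-\beta/2}}{576}.$$

### 5.4. Conclusions from the examples

A single reference curve can pass its own randomness on to the final average. In the balanced scheme, every curve is merged with independent curves of the same law, and this is enough to remove the randomness. On an interval, the cosines of the Introduction survive for a number of rounds proportional to the squared frequency, but not forever.

Three matters are not settled here. The lower bounds use the rules of Sections 5.2 and 5.3, so the rate for the particular cost (3) may be faster. Theorem 4.2 is pointwise in $x$, and we do not know the sharp order in the supremum norm. Finally, our results concern the knockout average itself. Wang and Gasser go on to use it as the reference for one more pass through the sample, and that pass is not covered.

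## APPENDIX A

**Proofs.**

### A.1. Proof of Lemma 3.1

We first show that structural averaging does not increase the energy. Let $g_1,\dots,g_b\in H$, let $(u_i)$ be an alignment, and put $g_0=b^{-1}\sum g_i\circ u_i$. For $s<t$, two applications of the Cauchy–Schwarz inequality and (1) give

$$\begin{aligned}|g_0(t)-g_0(s)|&\le\frac1b\sum_i\big(u_i(t)-u_i(s)\big)^{1/2}\Big(\int_{u_i(s)}^{u_i(t)}g_i'^2\Big)^{1/2}\\&\le(t-s)^{1/2}\Big(\frac1b\sum_i\int_{u_i(s)}^{u_i(t)}g_i'^2\Big)^{1/2}.\end{aligned}$$

Square, divide by $t-s$ and sum over a partition of $[0,1]$. By F. Riesz's criterion, a function $g$ belongs to $H$ exactly when its sums $\sum(\Delta g)^2/\Delta t$ are bounded, and their supremum is then $\int g'^2$. Also $g_0(0)=b^{-1}\sum g_i(0)$. Hence

$$\|g_0\|_H^2\le\frac1b\sum_i\|g_i\|_H^2. \tag{7}$$

Now suppose that $f_i\le g_i\le f_i+\eta\kappa$ for all $i$. By the concavity of $\kappa$ and (1),

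$$0\le g_0-f_0\le\frac\eta b\sum_i\kappa\circ u_i\le\eta\kappa.$$

Thus $g_0$ is admissible for $\Phi^+(f_0)$. Taking infima in (7) gives the subaveraging inequality for $\Phi^+$. It follows for $\Phi^-$ because $\Phi^-(f)=\Phi^+(-f)$.

Given $f$, choose a polynomial between $f+\eta/3$ and $f+2\eta/3$. Since $\kappa\ge1$, it is admissible for every curve within $\eta/3$ of $f$. So $\Phi^+$ is finite and locally bounded. It is also convex, and therefore continuous. The same holds for $\Phi^-$. If $f\in H$, the choice $g=f$ gives $\Phi^\pm(f)\le\|f\|_H^2$.

It remains to prove (5). The map $g\mapsto g+\eta\kappa$ takes the admissible set for $\Phi^-(f)$ onto that for $\Phi^+(f)$. Since $\langle g,\kappa\rangle_H=g(x)$,

$$\|g+\eta\kappa\|_H^2-\|g\|_H^2=2\eta g(x)+\eta^2\kappa(x).$$

On the first set, $f(x)-\eta\kappa(x)\le g(x)\le f(x)$. The right-hand side is therefore within $\eta^2\kappa(x)\le2\eta^2$ of $2\eta f(x)$. Taking infima gives

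$$|\Phi^+(f)-\Phi^-(f)-2\eta f(x)|\le2\eta^2.\qquad\square$$

### A.2. Proof of Lemma 3.2

Write $Y_{j,i}=\Phi(F_{j,i})$, $Y_j=Y_{j,1}$ and $Z_j=Y_{j,1}-Y_{j,2}$. The numbers $d_j=EY_j-EY_{j+1}$ are nonnegative, and $\sum_j d_j\le EY_0$.

PROOF OF (a). Fix $j$ and put $b=b_{j+1}$. The variables $X_r=Y_{j,r}-Y_{j,b+r}$, $1\le r\le b$, are i.i.d. and symmetric, with the law of $Z_j$. Let $\bar X$ be their mean. The subaveraging property gives

$$Z_{j+1}=\bar X-D_1+D_2,\qquad D_1,D_2\ge0,\quad ED_1=ED_2=d_j.$$

The function $\rho(z)=(|z|-s/2)_+$ is convex and 1-Lipschitz. Also, $\bar X$ is the mean of the pair averages $(X_r+X_{r'})/2$, $r\ne r'$. Hence

$$E\rho(Z_{j+1})\le E\rho\Big(\frac{X_1+X_2}2\Big)+2d_j=E\rho(Z_j)-EG+2d_j,$$

where

$$G=\frac{\rho(X_1)+\rho(X_2)}2-\rho\Big(\frac{X_1+X_2}2\Big)\ge0.$$

Consider the event $\{|X_1|\ge s,\ X_1X_2\le0\}$. By symmetry and independence, its probability is at least $\frac12P(|Z_j|\ge s)$. On this event, $M=\max(|X_1|,|X_2|)$ satisfies $M\ge s$ and $|X_1+X_2|\le M$. So

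$$G\ge\tfrac12\big(M-\tfrac s2\big)-\big(\tfrac M2-\tfrac s2\big)=\tfrac s4.$$

Therefore

$$\tfrac s8\,P(|Z_j|\ge s)\le E\rho(Z_j)-E\rho(Z_{j+1})+2d_j.$$

Summed over $j$, the right-hand side is at most $E|Z_0|+2EY_0\le4EY_0$.

PROOF OF (b). Let $\gamma$ be the decreasing limit of $EY_j$. For $l<j$, the variable $Y_j$ is at most the mean of $Y_{l,1},\dots,Y_{l,k_j/k_l}$. As $j\to\infty$, this mean converges to $EY_l$ in $L^1$. Thus

$$\limsup_j E(Y_j-\gamma)_+\le EY_l-\gamma$$

for every $l$, so $E(Y_j-\gamma)_+\to0$. Since $EY_j\ge\gamma$, it follows that $E|Y_j-\gamma|\to0$.

For fixed $s>0$ and all large $j$, we then have $P(|Y_{j,2}-\gamma|<s)\ge1/2$. By independence,

$$P(|Y_j-\gamma|\ge2s)\le2P(|Z_j|\ge s).$$

Part (a) and the Borel–Cantelli lemma give almost sure convergence. $\square$

### A.3. Proof of Theorem 4.1 and Corollary 4.1

PROOF OF (a). Suppose first that the $f_i$ are bounded by a constant $L$ and are $L$-Lipschitz. By (1) and (2), so is every $F_j$.

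Fix $x$ and $\eta$. By Lemma 3.1, $E\Phi^\pm(f_1)\le2L^2$. By Lemma 3.2(b) and (5), there is a constant $c_\eta$ with

$$\limsup_j|F_j(x)-c_\eta|\le\eta\quad\text{almost surely}.$$

The constants $c_{1/n}$ then form a Cauchy sequence, and $F_j(x)$ converges almost surely to their limit. Apply this to all rational $x$. Equicontinuity gives almost sure uniform convergence to a nonrandom curve, and boundedness gives convergence in mean.

In general, let $\tilde f_i$ be the linear interpolant of $f_i$ at $0,1/n,\dots,1$ if $\|f_i\|\le n$, and let $\tilde f_i=0$ otherwise. These curves are uniformly bounded and uniformly Lipschitz. By dominated convergence, $e_n=E\|f_1-\tilde f_1\|\to0$.

Keep the original alignments. By the first step, $\tilde F_j$ converges to a nonrandom curve $\mu_n$. By (4) and the ordinary strong law,

$$\limsup_j\|F_j-\mu_n\|\le e_n\quad\text{almost surely},\qquad \limsup_jE\|F_j-\mu_n\|\le e_n.$$

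Thus $\|\mu_n-\mu_{n'}\|\le e_n+e_{n'}$. The limit $\mu$ of the $\mu_n$ has the required properties.

PROOF OF (b). Composing the shift functions along the branches gives

$$F_j=\frac1{k_j}\sum_{i=1}^{k_j} f_i\circ U_{j,i},$$

where, by induction, the $U_{j,i}$ form an alignment of $k_j$ curves. Let $I$ be uniform on $\{1,\dots,k_j\}$ and independent of everything else. Then $f_I$ has the law of $f_1$, and

$$EU_{j,I}(t)=t,\qquad Ef_I(U_{j,I}(t))=EF_j(t).$$

The nondecreasing functions from $[0,1]$ to $[0,1]$ form a compact subset of $L^1$. So $(f_I,U_{j,I})$ converges in law along a subsequence, to some $(f,U)$. For bounded measurable $\psi$, the functionals $\int\psi\,U$ and $\int\psi\,(f\circ U)$ are continuous in $(f,U)$. They are uniformly integrable along the sequence, because the law of $\|f_I\|$ is fixed and integrable. Passing to the limit and using part (a) proves (b).

For the corollary, induction on $j$ shows that $F_j$ and $-F_j$ have the same law. Hence $\mu=-\mu$. $\square$

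### A.4. Proof of Theorem 4.2

PROOF OF (a). Take $\eta=\varepsilon/4$. If $\Delta_j(x)\ge4\eta$, then (5) implies that

$$|\Phi^\pm(F_j)-\Phi^\pm(F_j^*)|\ge2\eta^2$$

for at least one of the two signs. Apply Lemma 3.2(a) with $s=2\eta^2$ and $E\Phi^\pm(f_1)\le V$. This gives

$$\sum_{j\ge0}P(\Delta_j(x)\ge\varepsilon)\le2\cdot\frac{32V}{2\eta^2}=\frac{512V}{\varepsilon^2}.$$

Consequently,

$$\sum_{j=0}^{J-1}E\Delta_j(x)\le\int_0^\infty\min\Big(J,\frac{512V}{\varepsilon^2}\Big)d\varepsilon=2\sqrt{512VJ}\le46\sqrt{VJ}.$$

PROOF OF (b) AND (c). Let $\tilde f_i$ be the linear interpolant of $f_i$ on $n=\lceil\sqrt J\,\rceil$ equal intervals. Then

$$\|f_i-\tilde f_i\|\le n^{-\beta},\qquad\|\tilde f_i\|_H^2\le2n^{2-2\beta}.$$

Keep the original alignments, and apply (4) and part (a). Since $\sqrt J\le n\le2\sqrt J$,

$$\frac1J\sum_{j=0}^{J-1}E\Delta_j(x)\le2n^{-\beta}+46\sqrt2\,n^{1-\beta}J^{-1/2}\le133\,J^{-\beta/2}.$$

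The lower bound in (b) was proved in Section 5.3, and part (c) in Section 5.2. $\square$
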